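# FedNL Revisited: Local Convergence by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safaryan et al. (2021) proved that their Federated Newton Learn method (FedNL) has local linear and superlinear rates under either unbiased or contractive Hessian compression. We give a shorter proof of this theorem, with the same hypotheses and constants.

The core of the original argument is a one-step bound on the error of the learned Hessians. It is derived three times, once for each permitted combination of compressor and learning rate. We treat the slack in this bound as a quadratic function of the current error. For unbiased compressors the quadratic is constant. For contractive compressors, completing the square eliminates the unknown optimal Hessian, and the definition of the compressor bounds what remains. The same calculation covers every learning rate in $(0,1]$.

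## 1 Introduction

Our setting is the federated minimization of an average,
$$
\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}. \tag{1}
$$
Here $n$ devices cooperate through a server, and device $i\in[n]:=\{1,\dots,n\}$ has access only to its own loss $f_i$.

### 1.1 Second-order methods with learned Hessians

Newton's method for (1) makes each device upload a $d\times d$ matrix in every round. FedNL (Safaryan et al., 2021), which builds on Newton Learn (Islamov et al., 2021), instead stores an estimate of each local Hessian and uploads a compressed correction to it. Its main theorem says that, near the solution, these estimates converge to the Hessians at the optimum and the iterates converge superlinearly.

### 1.2 Requirements for a simpler proof

A replacement for the original proof should keep:

- unbiased compressors, with every permitted learning rate;
- contractive compressors, with both permitted learning rates;
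- both rules for updating the model;
- the original neighborhood, Lyapunov function and constants.

The follow-up analyses known to us either follow the original argument or give up part of this list (Appendix A).

> *Can the whole theorem be proved without a separate derivation for each learning rate and each update rule?*

We show that it can.

## 2 Contributions

We first describe the original proof, which is the closest earlier work and whose outer structure we keep.

### 2.1 The analysis of Safaryan et al. (2021)

The proof rests on two one-step estimates. The first bounds the new model error in terms of the current model and Hessian errors. The second does the same for the new Hessian error. A short Lyapunov argument combines them.

### 2.2 Where the length comes from

The Hessian estimate is proved by three separate computations. The unbiased one follows the analysis of DIANA (Mishchenko et al., 2019; Horváth et al., 2019). The first contractive one uses the Cauchy–Schwarz and Young inequalities, together with a cancellation special to its learning rate. The second moves from the optimal Hessian to the current Hessian and back, with a tuned Young inequality for each move. The model estimate is derived twice, once for each update rule.

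### 2.3 Our approach

The compressor acts on the difference between the current Hessian and its estimate. Its defining inequalities therefore do not involve the optimal Hessian, which we may treat as a free variable. The slack in the Hessian estimate is quadratic in this variable, so we minimize it exactly *before* using any property of the compressor. One calculation then handles all learning rates, and the original constants are checked by substitution.

This calculation is the new part of the proof. We also obtain the model estimate for both update rules from one classical identity. Table 1 compares the two proofs. The complete proof of the theorem is in Sections B.1 and B.2.

**Table 1.** The two proofs of Theorem 3.6.

| | Safaryan et al. (2021) | This work |
|---|---|---|
| Expansions of the new Hessian error | 3 | 1 |
| Tools for contractive compressors | Cauchy–Schwarz, 3 Young inequalities | 1 completed square |
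| Auxiliary parameters to tune | 2 | 0 |
| Derivations of the model estimate | 2 | 1 |
| Contractive learning rates covered | 2 values | all of $(0,1]$ |

## 3 Federated Newton Learn

Statements in this section are numbered as in the original paper. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

### 3.1 Learning the Hessians

The method starts from $x^0\in\mathbb R^d$ and matrices $\mathbf H_i^0\in\mathbb R^{d\times d}$. In round $k$, device $i$ uses a compressor $\mathcal C_i^k$ and a learning rate $\alpha$ to set
$$
\mathbf H_i^{k+1}=\mathbf H_i^k+\alpha\,\mathcal C_i^k\big(\nabla^2f_i(x^k)-\mathbf H_i^k\big). \tag{2}
$$
These matrices need not be symmetric.

**Assumption 3.1.** The function $f$ is $\mu$-strongly convex with $\mu>0$, and $x^*$ is its minimizer. Each $\nabla^2f_i$ is Lipschitz, with positive constants $L_*$, $L_{\rm F}$ and $L_\infty$ for the spectral, Frobenius and entrywise maximum norms, respectively.

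### 3.2 Matrix compressors

**Definition 3.2 (Unbiased).** For $\omega\ge0$, a random map $\mathcal C$ on $\mathbb R^{d\times d}$ belongs to $\mathbb B(\omega)$ if, for every $\mathbf M$,
$$
\mathbb E[\mathcal C(\mathbf M)]=\mathbf M,\qquad \mathbb E\|\mathcal C(\mathbf M)-\mathbf M\|_{\rm F}^2\le\omega\|\mathbf M\|_{\rm F}^2. \tag{3}
$$

**Definition 3.3 (Contractive).** For $\delta\in(0,1]$, a deterministic map $\mathcal C$ on $\mathbb R^{d\times d}$ belongs to $\mathbb C(\delta)$ if, for every $\mathbf M$,
$$
\|\mathcal C(\mathbf M)\|_{\rm F}\le\|\mathbf M\|_{\rm F},\qquad \|\mathcal C(\mathbf M)-\mathbf M\|_{\rm F}^2\le(1-\delta)\|\mathbf M\|_{\rm F}^2. \tag{4}
$$

Random compressors are drawn afresh in each round. We write $\mathbb E_k$ for expectation conditional on everything that precedes the draws of round $k$.

### 3.3 The two model updates

Let $\mathbf H^k:=\frac1n\sum_i\mathbf H_i^k$ and $l^k:=\frac1n\sum_i\|\mathbf H_i^k-\nabla^2f_i(x^k)\|_{\rm F}$. The server sets
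$$
x^{k+1}=x^k-(\mathbf P^k)^{-1}\nabla f(x^k),\qquad
\mathbf P^k:=\begin{cases}[\mathbf H^k]_\mu&\text{(Option 1)},\\ \mathbf H^k+l^k\mathbf I&\text{(Option 2)}.\end{cases} \tag{5}
$$
Here $[\cdot]_\mu$ is the Frobenius projection onto the closed convex set $\{\mathbf M:\mathbf M=\mathbf M^\top,\ \mathbf M\succeq\mu\mathbf I\}$.

### 3.4 Local convergence theory

**Assumption 3.4.** All $\mathcal C_i^k$ lie in $\mathbb C(\delta)$, and either (i) $\alpha=1-\sqrt{1-\delta}$ or (ii) $\alpha=1$.

**Assumption 3.5.** All $\mathcal C_i^k$ lie in $\mathbb B(\omega)$, and $0<\alpha\le 1/(\omega+1)$.

The original Assumption 3.5 also has a condition on the entries of $\mathbf H_i^k$. Only Lemma 3.8 uses it, so we state it there. Define
$$
(A,B):=\begin{cases}(\alpha^2,\alpha)&\text{under 3.4(i)},\\ \big(\frac\delta4,\frac6\delta-\frac72\big)&\text{under 3.4(ii)},\\ (\alpha,\alpha)&\text{under 3.5},\end{cases}
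\qquad
(C,D):=\begin{cases}(2,L_*^2)&\text{for Option 1},\\ \big(8,(L_*+2L_{\rm F})^2\big)&\text{for Option 2}.\end{cases} \tag{6}
$$
The model error, Hessian error and Lyapunov function are
$$
r_k:=\|x^k-x^*\|^2,\qquad \mathcal H^k:=\frac1n\sum_{i=1}^n\|\mathbf H_i^k-\nabla^2f_i(x^*)\|_{\rm F}^2,\qquad \Phi^k:=\mathcal H^k+6BL_{\rm F}^2\,r_k.
$$

**Theorem 3.6 (Safaryan et al., 2021).** *Under Assumption 3.1, suppose that $r_0\le\frac{\mu^2}{2D}$ and that $\mathcal H^k\le\frac{\mu^2}{4C}$ for every $k\ge0$. Then*
$$
r_k\le2^{-k}r_0. \tag{7}
$$
*If Assumption 3.4 or 3.5 also holds, then with $\theta:=1-\min\{A,\frac13\}$,*
$$
\mathbb E[\Phi^k]\le\theta^k\Phi^0, \tag{8}
$$
$$
\mathbb E\Big[\frac{r_{k+1}}{r_k}\Big]\le\theta^k\Big(C+\frac{D}{12BL_{\rm F}^2}\Big)\frac{\Phi^0}{\mu^2}. \tag{9}
$$

If $r_k=0$, then $r_{k+1}=0$, and we read the ratio as $0$. We add two comments.

- The bound (7) places no restriction on the compressors or on $\alpha$.
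- For compressors in $\mathbb C(\delta)$, our proof gives (8) and (9) for any $\alpha\in(0,1]$ and any pair $(A,B)$ with
$$
0<A\le\alpha\delta,\qquad A<B,\qquad B(\alpha+\alpha\delta-A)\ge\alpha^2(1+B-A). \tag{10}
$$
One such pair is $A=\frac{\alpha\delta}2$, $B=\frac{2\alpha}{2-2\alpha+\delta}$. Indeed, $B\ge\frac{2\alpha}{3}>A$, and the last inequality holds with slack $\alpha^2A$. At $\alpha=1$ this pair is $(\frac\delta2,\frac2\delta)$, which improves both constants in (6).

Two lemmas of the original paper derive the hypothesis on $\mathcal H^k$ from the initial data. We reprove them as well.

**Lemma 3.7.** *Under Assumptions 3.1 and 3.4, if the bounds*
$$
r_k\le\min\Big\{\frac{A\mu^2}{4BCL_{\rm F}^2},\frac{\mu^2}{2D}\Big\},\qquad \max_{i\in[n]}\|\mathbf H_i^k-\nabla^2f_i(x^*)\|_{\rm F}^2\le\frac{\mu^2}{4C}
$$
*hold for $k=0$, then they hold for every $k$.*

**Lemma 3.8.** *Under Assumption 3.1, suppose that each entry of each $\mathbf H_i^k$ is a convex combination of the corresponding entries of $\nabla^2f_i(x^0),\dots,\nabla^2f_i(x^k)$. Put $R:=\mu^2/(D+4Cd^2L_\infty^2)$. If $r_0\le R$, then $r_k\le R$ and $\mathcal H^k\le\frac{\mu^2}{4C}$ for every $k$.*

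# Appendix

## A Comparison with Related Proofs

**Extensions of FedNL.** Basis Learn (Qian et al., 2021) keeps the separate unbiased and $\alpha=1$ cases, with the constants in (6). The proof for Newton-3PC (Islamov et al., 2022, Theorem 4.2) follows the original steps for another class of compressors. Its Lyapunov function gives $r_k$ a weight of at least $6L_{\rm F}^2$, whereas Theorem 3.6 has the weight $6\alpha L_{\rm F}^2$ in two of its three cases.

**Tracking arguments.** EF21 (Richtárik et al., 2021) and EF-BV (Condat et al., 2022) measure the distance from an estimate to the *current* gradient, and EF-BV treats biased and unbiased compressors together in this way. Bergou et al. (2026) give a short argument of this kind for Hessians, with $\alpha=1$, for a different Newton method. In our notation, such arguments start from
$$
\mathbb E_k\|\mathbf H_i^{k+1}-\nabla^2f_i(x^k)\|_{\rm F}^2\le q\,\|\mathbf H_i^k-\nabla^2f_i(x^k)\|_{\rm F}^2,\qquad q<1.
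$$
This property alone cannot give (8) when $B=\alpha<\frac16$. To see this, take $d=n=1$, let $f''$ be affine with slope $L_{\rm F}$ near $x^*$, and start from $\mathbf H^0=f''(x^*)$ and a nearby $x^0\ne x^*$. The update $\mathbf H^{k+1}=f''(x^k)$ satisfies the tracking inequality, yet $\Phi^1\ge L_{\rm F}^2r_0>6\alpha L_{\rm F}^2r_0=\Phi^0$.

**Ideas taken from earlier work.**

- The two one-step estimates, the Lyapunov argument, and the inductions for Lemmas 3.7 and 3.8 are due to Safaryan et al. (2021).
- The unbiased case of Lemma B.1 is the DIANA computation.
- The averaged Hessian in Section B.2 is classical; see Ortega and Rheinboldt (1970).
- Beznosikov et al. (2020) describe biased compressors through inner products, as we do below.
- Proving a quadratic inequality by adding a square to weighted hypotheses is standard in performance estimation (Drori and Teboulle, 2014). Berg Thomsen et al. (2025) apply that framework to error feedback.

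**A minor repair.** One line of the original proof for Option 1 treats $[\cdot]_\mu$ as nonexpansive in the spectral norm, which can fail. For $\mu=1$, $\mathbf H=\operatorname{diag}(7,0)$ and $\mathbf Z=\left(\begin{smallmatrix}5&2\\2&2\end{smallmatrix}\right)\succeq\mathbf I$, we have $\|[\mathbf H]_1-\mathbf Z\|=3>\sqrt8=\|\mathbf H-\mathbf Z\|$. The theorem is unaffected, since the Frobenius norm suffices.

## B Proofs for Section 3

### B.1 The Hessian estimate

**Lemma B.1.** *Under Assumption 3.1 and either Assumption 3.4 or 3.5,*
$$
\mathbb E_k\|\mathbf H_i^{k+1}-\nabla^2f_i(x^*)\|_{\rm F}^2\le(1-A)\|\mathbf H_i^k-\nabla^2f_i(x^*)\|_{\rm F}^2+BL_{\rm F}^2\,r_k. \tag{11}
$$
*The same holds for compressors in $\mathbb C(\delta)$ whenever $\alpha,A,B$ satisfy (10).*

*Proof.* Put
$$
\mathbf U:=\mathbf H_i^k-\nabla^2f_i(x^*),\qquad \mathbf M:=\nabla^2f_i(x^k)-\mathbf H_i^k,\qquad \mathbf S:=\mathcal C_i^k(\mathbf M).
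$$
The new error is $\mathbf U+\alpha\mathbf S$, and $\|\mathbf U+\mathbf M\|_{\rm F}^2\le L_{\rm F}^2r_k$. It therefore suffices to prove $Q\ge0$, where
$$
\begin{aligned}
Q&:=(1-A)\|\mathbf U\|_{\rm F}^2+B\|\mathbf U+\mathbf M\|_{\rm F}^2-\mathbb E_k\|\mathbf U+\alpha\mathbf S\|_{\rm F}^2\\
&=(B-A)\|\mathbf U\|_{\rm F}^2+2\langle\mathbf U,\,B\mathbf M-\alpha\,\mathbb E_k\mathbf S\rangle+B\|\mathbf M\|_{\rm F}^2-\alpha^2\,\mathbb E_k\|\mathbf S\|_{\rm F}^2.
\end{aligned} \tag{12}
$$

For unbiased compressors, $A=B=\alpha$ and $\mathbb E_k\mathbf S=\mathbf M$, so $\mathbf U$ drops out. By (3), $Q\ge\alpha\big(1-\alpha(\omega+1)\big)\|\mathbf M\|_{\rm F}^2\ge0$.

For contractive compressors, (4) says that $2\langle\mathbf S,\mathbf M\rangle\ge\|\mathbf S\|_{\rm F}^2+\delta\|\mathbf M\|_{\rm F}^2$ and $\|\mathbf M\|_{\rm F}\ge\|\mathbf S\|_{\rm F}$. Assume (10). Complete the square in $\mathbf U$, discard it, and apply these two facts in turn:
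$$
\begin{aligned}
(B-A)\,Q&=\|(B-A)\mathbf U+B\mathbf M-\alpha\mathbf S\|_{\rm F}^2\\
&\qquad+2\alpha B\langle\mathbf S,\mathbf M\rangle-AB\|\mathbf M\|_{\rm F}^2-\alpha^2(1+B-A)\|\mathbf S\|_{\rm F}^2\\
&\ge B(\alpha\delta-A)\|\mathbf M\|_{\rm F}^2+\big[\alpha B-\alpha^2(1+B-A)\big]\|\mathbf S\|_{\rm F}^2\\
&\ge\big[B(\alpha+\alpha\delta-A)-\alpha^2(1+B-A)\big]\|\mathbf S\|_{\rm F}^2\ \ge\ 0.
\end{aligned}
$$

It remains to substitute the constants (6) into (10).

- Under 3.4(i), $\delta=2\alpha-\alpha^2\ge\alpha$, so $A\le\alpha\delta$. Both sides of the last condition equal $\alpha^2(1+\alpha-\alpha^2)$. Also $A<B$ unless $\delta=\alpha=1$, in which case the compressor is the identity and the unbiased case applies with $\omega=0$.
- Under 3.4(ii), $A\le\delta<B$. The last condition reads $B(\delta-A)\ge1-A$, and its left side is $\frac34(6-\frac72\delta)>1$. ∎

### B.2 Proof of Theorem 3.6

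**The model estimate.** Let $h:=\frac1n\sum_i\|\mathbf H_i^k-\nabla^2f_i(x^*)\|_{\rm F}$. Then
$$
\|\mathbf H^k-\nabla^2f(x^*)\|_{\rm F}\le h\le\sqrt{\mathcal H^k},\qquad l^k\le h+L_{\rm F}\sqrt{r_k}.
$$
Set $s=0$ for Option 1 and $s=1$ for Option 2, so that $C=2(1+s)^2$ and $D=(L_*+2sL_{\rm F})^2$. We have
$$
v^\top\mathbf P^kv\ge\mu\|v\|^2\ \ \text{for all }v,\qquad \|\mathbf P^k-\nabla^2f(x^*)\|\le h+s\,l^k. \tag{13}
$$
For Option 1, the first bound holds by definition. The second holds because projecting onto a closed convex set does not increase the Frobenius distance to a point of that set, here $\nabla^2f(x^*)$. For Option 2, the first bound follows from $l^k\ge\|\mathbf H^k-\nabla^2f(x^k)\|$ and $\nabla^2f(x^k)\succeq\mu\mathbf I$. The second is the triangle inequality. In particular, $\mathbf P^k$ is invertible and $\|(\mathbf P^k)^{-1}\|\le1/\mu$.

The matrix $\mathbf J:=\int_0^1\nabla^2f\big(x^*+t(x^k-x^*)\big)\,dt$ satisfies $\nabla f(x^k)=\mathbf J(x^k-x^*)$ and $\|\mathbf J-\nabla^2f(x^*)\|\le\frac12L_*\sqrt{r_k}$. By (5),
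$$
x^{k+1}-x^*=(\mathbf P^k)^{-1}(\mathbf P^k-\mathbf J)(x^k-x^*).
$$
Using (13) and then $(a+b)^2\le2a^2+2b^2$, we obtain
$$
\mu^2r_{k+1}\le\Big((1+s)h+\tfrac12(L_*+2sL_{\rm F})\sqrt{r_k}\Big)^2r_k\le\Big(C\mathcal H^k+\frac D2r_k\Big)r_k. \tag{14}
$$

**The three rates.** If $r_k\le\frac{\mu^2}{2D}$, the last bracket in (14) is at most $\frac{\mu^2}4+\frac{\mu^2}4$, so $r_{k+1}\le r_k/2$. By induction this holds for every $k$, which proves (7).

Averaging (11) over $i$ and using $r_{k+1}\le r_k/2$ gives
$$
\mathbb E_k[\Phi^{k+1}]\le(1-A)\mathcal H^k+4BL_{\rm F}^2\,r_k\le\theta\,\Phi^k.
$$
Taking expectations and iterating proves (8).

Finally, $\mathcal H^k\le\Phi^k$ and $r_k\le\Phi^k/(6BL_{\rm F}^2)$, so (14) gives
$$
\frac{r_{k+1}}{r_k}\le\Big(C+\frac{D}{12BL_{\rm F}^2}\Big)\frac{\Phi^k}{\mu^2}.
$$
Taking expectations and applying (8) proves (9). ∎

### B.3 Proof of Lemma 3.7

Neither (11) nor (14) requires closeness to the solution. Suppose the two bounds of the lemma hold in round $k$. Then (14) gives $r_{k+1}\le r_k/2$. The compressors are deterministic, so (11) bounds each new squared Hessian error by $(1-A)\frac{\mu^2}{4C}+A\frac{\mu^2}{4C}=\frac{\mu^2}{4C}$. The claim follows by induction. ∎

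### B.4 Proof of Lemma 3.8

Suppose $r_t\le R$ for all $t\le k$. Every entry of $\mathbf H_i^k-\nabla^2f_i(x^*)$ is then a convex combination of numbers of absolute value at most $L_\infty\sqrt R$. Hence $\mathcal H^k\le d^2L_\infty^2R\le\frac{\mu^2}{4C}$. The last bracket in (14) is at most $(Cd^2L_\infty^2+\frac D2)R\le\frac{\mu^2}2$, so $r_{k+1}\le r_k/2\le R$. The claim follows by induction. ∎

## C Limitations

- We treat the main theorem and its two companion lemmas. We do not revisit the variants with partial participation, line search, cubic regularization or bidirectional compression.
- As in the original analysis, the result is local and needs exact derivatives. For random compressors, the bound on $\mathcal H^k$ must hold almost surely, and Lemma 3.8 is our only sufficient condition for it.
- We do not claim that the rates (7)–(9) are optimal.
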